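\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{bm}
\usepackage{tcolorbox}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}

\title{Upper and lower bounds for generating\\ clause profiles of a CNF formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the clauses of a CNF formula be partitioned into blocks of size at most $g$. The \emph{profile} of a truth assignment records how many clauses it falsifies in each block. For $g=1$, profiles are equivalent to the clause sequences of B\'erczi et al., who generate them with polynomial delay for tractable formulas by a flashlight search.

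We show that for fixed $g$ the cost of generating all $k$ profiles is governed by
\[
\gamma_g=\max_{1\le t\le g}\ \log_{t+1}\sum_{s=0}^{t}\binom{g}{s}.
\]
A monotone CNF with $k$ profiles has at most $k^{\gamma_g}$ clause sequences, and this exponent is sharp. Up to a polynomial factor in the input size, the profiles can be generated in time $k^{\gamma_g}$ for monotone CNFs and $k^{\max\{2,\gamma_g\}}$ for arbitrary CNFs. Even for monotone CNFs, no exponent below $\gamma_g$ is possible. This lower bound is unconditional for algorithms that access the formula only through flashlight SAT calls, and holds for all algorithms under a weak form of the hyperclique hypothesis. As $\gamma_2=\log_2 3$, in both settings polynomial delay is lost as soon as clauses are counted in pairs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{signature}, or \emph{clause sequence}, of a truth assignment is the vector of values it gives to the clauses of a CNF formula. Problems such as MAX-SAT and MIN-SAT depend only on the sum of this vector. Listing the signatures of a 2-CNF is easy, whereas listing their sums is NP-hard. Between the two lie the problems in which the signature is summed over small blocks of clauses. We use these problems to measure how far the known results on signature generation can be extended.

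\paragraph{Previous work}
B\'erczi, Boros, \v{C}epek, Elbassioni, Ku\v{c}era and Makino \cite{BBC}, answering a question of Kr\"oll, gave an incremental polynomial algorithm for the signatures of CNFs of bounded \emph{dimension}, that is, of bounded clause size. They also obtained polynomial delay for \emph{tractable} CNFs, which include monotone, Horn and 2-CNFs. The latter algorithm is a flashlight search that spends $O(m)$ SAT calls per signature, where $m$ is the number of clauses. Creignou et al.\ \cite{CDOV} carried this search over to XOR-CNFs. Defrain et al.\ \cite{DJM} proved that the maximal signatures of Horn CNFs cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Lower bounds on the exponent of the output size were proved by Capelli and Strozecki \cite{CS} for padded satisfiability problems, and by Mary \cite{Mary} for minimal transversals of hypergraphs of bounded dimension. These bounds assume the Exponential Time Hypothesis or its strong form. Refutations of that hypothesis have recently been announced \cite{Claude,OpenAI}, and we use neither form.

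Let $\Phi=C_1\wedge\dots\wedge C_m$ be a CNF in $n$ variables, and let $B_1,\dots,B_\ell$ be a partition of $[m]=\{1,\dots,m\}$ into \emph{blocks} of size at most $g$. The \emph{type} of a set $I\subseteq[m]$ is
\[
\tau(I)=(|I\cap B_1|,\dots,|I\cap B_\ell|).
\]
For an assignment $\bm a$, the set $F(\bm a)=\{i\mid C_i(\bm a)=0\}$ encodes the signature of $\bm a$. We call $\tau(F(\bm a))$ the \emph{profile} of $\bm a$, and denote the number of distinct profiles by $k$.

For instance, take the clauses $x_1$, $x_2$, $x_1\vee x_3$ and $x_2\vee x_3$ with blocks $\{1,2\}$ and $\{3,4\}$. This formula has seven signatures. They give the five profiles $(0,0)$, $(1,0)$, $(1,1)$, $(2,0)$ and $(2,2)$.

\begin{center}
\begin{minipage}{0.8\textwidth}
\begin{tcolorbox}[boxsep=2pt,left=4pt,right=4pt,top=4pt,bottom=4pt]
\noindent\underline{\textsc{Generation of profiles} ($GP_g$)}

\vspace{0.2cm}

\noindent\textbf{Input:} A CNF $\Phi$ whose clauses are partitioned into blocks of size at most $g$.

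\noindent\textbf{Output:} Every profile of $\Phi$, exactly once.
\end{tcolorbox}
\end{minipage}
\end{center}

A CNF is \emph{monotone} if all its literals are positive. We write $\|\Phi\|$ for the total number of variables, clauses and literal occurrences, and $O^*$ hides a factor polynomial in $\|\Phi\|$. Unless stated otherwise, $g$ is fixed. An algorithm has \emph{incremental exponent $c$} if it outputs $i$ profiles in $O^*(i^c)$ time for every $i\le k$ and halts in $O^*(k^c)$ time. Our lower bounds concern only the total cost. Since polynomial delay gives total time $O^*(k)$, a lower bound with exponent greater than one excludes it.

\paragraph{Our results}
Put
\[
q(g,t)=\sum_{s=0}^{t}\binom gs
\qquad\text{and}\qquad
\gamma=\gamma_g=\max_{1\le t\le g}\frac{\log q(g,t)}{\log (t+1)} .
\]
For $g=1,\dots,6$ the values of $\gamma_g$ are $1$, $\log_2 3$, $2$, $\log_2 5$, $\log_2 6$ and $\log_3 22$. Asymptotically,\footnote{The choice $t=g$ gives the lower estimate. For the upper one, use $q(g,t)\le(g+1)^t$ when $t\le g/\log_2^3 g$, and $q(g,t)\le 2^g$ otherwise.} $\gamma_g=(1+o(1))\,g/\log_2 g$.

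We prove that an intersection-closed family with $k$ types has at most $k^\gamma$ members, with equality for infinitely many $k$. It follows that $GP_g$ can be solved with incremental exponent $\gamma$ for monotone CNFs. For arbitrary CNFs, with no bound on the dimension, we obtain incremental exponent $\max\{2,\gamma\}$. This equals $\gamma$ for $g\ge3$.

We then give lower bounds, all of which hold for monotone CNFs. An algorithm that sees the formula only through the SAT calls of the flashlight search needs $\Omega(k^\gamma/m)$ calls on formulas with $k=2^{\Omega(m)}$, while $O(mk^\gamma)$ calls suffice for every monotone CNF. For unrestricted algorithms, total time $O^*(k^c)$ with $c<\gamma$ would refute a weak form of the hyperclique hypothesis. Already polynomial delay for $g=2$ would find $R$-cliques in $N$-vertex graphs in time $N^{0.631R+O(1)}$. Finally, total time $f(g)(k+\|\Phi\|)^c$ with $f$ computable and $c$ independent of $g$ is impossible unless $\mathrm{FPT}=\mathrm{W[1]}$. These bounds limit extensions of \cite{BBC} to $g\ge2$. They place no restriction on the case $g=1$, where $\gamma_1=1$.

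Several ingredients are known. The basis in Lemma~\ref{lem:moments} is given by the lexicographic standard monomials of a finite point set \cite{CM,FRR}. Deciding satisfiability by counting the assignments that falsify sets of clauses goes back to Iwama \cite{Iwama}. Chakrabarty and Huang \cite{CH} reconstruct a sparse nonnegative measure one coordinate at a time. Applied to such counts, their procedure already gives total polynomial time for $g=1$. For larger blocks the counts become expensive, and our bounds determine their cost. Recoding groups of variables by sets of equal size is a standard device in reductions, see e.g.\ \cite{Cygan}.

\paragraph{Organization}
Section~\ref{sec:mon} contains the extremal bound and the algorithm for monotone CNFs. Section~\ref{sec:arb} treats arbitrary CNFs. Section~\ref{sec:lb} describes one construction, from which we derive the unconditional lower bound in Section~\ref{sec:flash} and the conditional ones in Section~\ref{sec:time}. Open questions are collected in Section~\ref{sec:conc}.

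\section{Monotone CNFs}
\label{sec:mon}

\subsection{Down-sets and moments}

A finite set $D$ of nonnegative integer vectors is a \emph{down-set} if $\bm 0\le\bm\beta\le\bm\alpha\in D$ implies $\bm\beta\in D$ for every integer vector $\bm\beta$. The first lemma extends the folklore fact that a down-set $D$ of the Boolean cube contains at most $|D|^{\log_2 3}$ subcubes.

\begin{lemma}\label{lem:down}
If $D$ is a down-set, then at most $|D|^\gamma$ sets $I\subseteq[m]$ have $\tau(I)\in D$.
\end{lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. The slices $D_s=\{\bm\alpha\mid(\bm\alpha,s)\in D\}$ are nested down-sets, so their sizes satisfy $d_0\ge d_1\ge\cdots$. The definition of $\gamma$ gives $q(g,t)\le(t+1)^\gamma$ for all $t\ge0$. By induction and summation by parts, the number of sets in question is at most
\begin{align*}
\sum_{s\ge0}\binom gs d_s^\gamma
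&=\sum_{t\ge0}q(g,t)\,(d_t^\gamma-d_{t+1}^\gamma)\\
&\le\sum_{t\ge0}(t+1)^\gamma(d_t^\gamma-d_{t+1}^\gamma)
=\sum_{s\ge0}\bigl((sd_s+d_s)^\gamma-(sd_s)^\gamma\bigr).
\end{align*}
Let $A_s=d_0+\dots+d_{s-1}$, so that $A_s\ge sd_s$. As $\gamma\ge1$, convexity bounds the $s$th term of the last sum by $(A_s+d_s)^\gamma-A_s^\gamma$. These differences add up to $|D|^\gamma$.
\end{proof}

For integer vectors write $\binom{\bm y}{\bm\alpha}=\prod_j\binom{y_j}{\alpha_j}$. Then for every $F\subseteq[m]$,
\begin{equation}\label{eq:binom}
\binom{\tau(F)}{\bm\alpha}=|\{I\subseteq F\mid\tau(I)=\bm\alpha\}|.
\end{equation}
Given $L\subseteq\{0,\dots,g\}^\ell$ and $\mu:L\to\mathbb Q$, the \emph{moments} of $\mu$ are the numbers
\[
M(\bm\alpha)=\sum_{\bm y\in L}\mu(\bm y)\binom{\bm y}{\bm\alpha}.
\]

\begin{lemma}\label{lem:moments}
For every $L\subseteq\{0,\dots,g\}^\ell$ there is a down-set $D(L)$ of size $|L|$, computable in $|L|\operatorname{poly}(\ell)$ time, such that every $\mu:L\to\mathbb Q$ is determined by its moments on $D(L)$. If $\mu$ is integer-valued and $\sum_{\bm y}|\mu(\bm y)|\le2^n$, then it can be computed from these moments in $|L|^2\operatorname{poly}(\ell,n)$ time.
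\end{lemma}
\begin{proof}
If $\ell=0$ or $L=\emptyset$, take $D(L)=L$. Otherwise, let $L(\bm y)=\{v\mid(\bm y,v)\in L\}$ be the fiber over $\bm y\in\{0,\dots,g\}^{\ell-1}$, and define
\[
L_s=\{\bm y\mid |L(\bm y)|>s\},\qquad D(L)=\bigcup_{s=0}^{g}D(L_s)\times\{s\}.
\]
We have $\sum_s|L_s|=|L|$. Induction shows that $|D(L)|=|L|$, and that $L\subseteq L'$ implies $D(L)\subseteq D(L')$. Since $L_0\supseteq L_1\supseteq\cdots$, the down-sets $D(L_s)$ are nested, and so $D(L)$ is a down-set.

For $\bm y\in L_0$ put $\nu_s(\bm y)=\sum_{v\in L(\bm y)}\mu(\bm y,v)\binom vs$. The polynomials $\binom v0,\dots,\binom v{s-1}$ span all polynomials in $v$ of degree less than $s$. Hence $\nu_0(\bm y),\dots,\nu_{s-1}(\bm y)$ determine $\mu$ on the fiber over $\bm y$ whenever this fiber has at most $s$ elements.

We find $\nu_0,\dots,\nu_g$ in this order. When we come to $\nu_s$, we know $\mu$ on all fibers of size at most $s$, and therefore we know $\nu_s$ on $L_0\setminus L_s$. For $\bm\alpha\in D(L_s)$ we have
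\[
\sum_{\bm y\in L_s}\nu_s(\bm y)\binom{\bm y}{\bm\alpha}
=M(\bm\alpha,s)-\sum_{\bm y\in L_0\setminus L_s}\nu_s(\bm y)\binom{\bm y}{\bm\alpha}.
\]
The right-hand side is known, so a recursive call yields $\nu_s$ on $L_s$. After $\nu_g$ has been found, $\mu$ is known on every fiber.

Apart from the recursive calls, this takes $O(|L|^2)$ arithmetic operations and evaluations of $\binom{\bm y}{\bm\alpha}$. The sets at any one depth of the recursion have total size $|L|$, so the sum of their squared sizes is at most $|L|^2$. Moreover, $\nu_s$ is integer-valued and $\sum|\nu_s|\le2^g\sum|\mu|$, so all numbers have $O(n+g\ell)$ bits. Both time bounds follow.
\end{proof}

\subsection{Signatures versus profiles}

\begin{theorem}\label{thm:extremal}
Let $\cF\subseteq2^{[m]}$ be closed under pairwise intersections, and suppose that its members have $k$ distinct types. Then $|\cF|\le k^\gamma$. For every $g$, equality is attained for infinitely many $k$.
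\end{theorem}
\begin{proof}
Let $L=\tau(\cF)$ and $\cI=\{I\subseteq[m]\mid\tau(I)\in D(L)\}$. By Lemma~\ref{lem:down}, $|\cI|\le k^\gamma$. If $I$ is contained in a member of $\cF$, let $\cl(I)$ be the smallest such member. It suffices to show that every $F\in\cF$ equals $\cl(I)$ for some $I\in\cI$.

Fix $F$. By Lemma~\ref{lem:moments}, the square matrix with entries $\binom{\bm y}{\bm\alpha}$, where $\bm y\in L$ and $\bm\alpha\in D(L)$, is nonsingular. Thus the indicator function of the point $\tau(F)$ on $L$ is a linear combination of the functions $\binom{\bm y}{\bm\alpha}$ with $\bm\alpha\in D(L)$. By \eqref{eq:binom}, there are rationals $\lambda_I$ such that for all $G\in\cF$,
\[
\sum_{I\in\cI,\ I\subseteq G}\lambda_I=
\begin{cases}1&\text{if }\tau(G)=\tau(F),\\0&\text{otherwise.}\end{cases}
\]
For $H\in\cF$, let $\Lambda(H)$ be the sum of the $\lambda_I$ with $\cl(I)=H$. Since $I\subseteq G$ holds exactly when $\cl(I)$ is defined and contained in $G$, the left-hand side equals $\sum_{H\in\cF,\,H\subseteq G}\Lambda(H)$.

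No proper subset of $F$ has the same type as $F$. Induction on $|G|$ therefore gives $\Lambda(G)=0$ for all $G\in\cF$ with $G\subsetneq F$. Taking $G=F$ now gives $\Lambda(F)=1$. In particular, $\cl(I)=F$ for some $I\in\cI$.

For equality, let $t$ attain the maximum in the definition of $\gamma$, and take $\ell$ blocks of size $g$. The sets with at most $t$ elements in each block form an intersection-closed family. It has $(t+1)^\ell$ types and $q(g,t)^\ell=(t+1)^{\gamma\ell}$ members.
\end{proof}

The theorem shows that for monotone CNFs it is enough to generate the signatures and discard repeated profiles. We use the union generation procedure of \cite[Remark~2]{BBC}, with its queue ordered by size.

\begin{corollary}\label{cor:mon}
A monotone CNF with $k$ profiles has at most $k^\gamma$ signatures. For monotone CNFs, $GP_g$ can be solved with incremental exponent $\gamma$.
\end{corollary}
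\begin{proof}
We have $F(\bm a\vee\bm b)=F(\bm a)\cap F(\bm b)$, so Theorem~\ref{thm:extremal} applies to the family $\cF$ of all sets $F(\bm a)$. This proves the first claim.

Here $\cl(I)$ consists of the clauses whose variables all occur in clauses of $I$, and it is computable in polynomial time. Start with a queue containing $\cl(\emptyset)$. Repeatedly remove a set $F$ of minimum size, and output $\tau(F)$ if it is new. Then insert those sets $\cl(F\cup\{j\})$, $j\notin F$, that have not been inserted before. With tries for the sets and profiles seen so far, one step takes polynomial time.

Every $G\in\cF$ other than $\cl(\emptyset)$ equals $\cl(F\cup\{j\})$, where $F$ is a maximal member of $\cF$ properly contained in $G$ and $j\in G\setminus F$. Hence all members of $\cF$ are removed, in nondecreasing order of size. At any moment the removed sets therefore form an intersection-closed family. By Theorem~\ref{thm:extremal}, at most $i^\gamma$ steps have been made as long as at most $i$ profiles have been output.
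\end{proof}

\section{Arbitrary CNFs}
\label{sec:arb}

Without monotonicity, the number of signatures is not bounded by any function of $k$. If the $j$th block consists of the unit clauses $x_j$ and $\bar x_j$, then there are $2^n$ signatures and only one profile. We therefore count assignments instead of listing signatures.

\begin{theorem}\label{thm:arb}
For arbitrary CNFs, $GP_g$ can be solved with incremental exponent $c=\max\{2,\gamma\}$.
\end{theorem}
\begin{proof}
For a partial assignment $\rho$, let $\Pi(\rho)$ be the set of profiles of the assignments that extend $\rho$. We first describe a procedure $\textsc{List}(\rho,K)$ running in $O^*(K^c)$ time. It returns $\Pi(\rho)$ if $|\Pi(\rho)|\le K$, and reports an overflow otherwise.

Let $\Pi_j$ be the projection of $\Pi(\rho)$ to the first $j$ coordinates. Starting from $\Pi_0$, which consists of the empty vector, we compute these sets one after the other. We report an overflow as soon as $|\Pi_j|>K$. Given $\Pi_{j-1}$, put
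\[
L=\Pi_{j-1}\times\{0,\dots,g\},
\]
so that $\Pi_j\subseteq L$ and $|L|\le(g+1)K$. For $\bm y\in L$, let $\mu(\bm y)$ be the number of extensions of $\rho$ whose profile begins with $\bm y$. Then $\Pi_j$ is the support of $\mu$.

Let $\vol(I)$ be the number of extensions of $\rho$ that falsify all clauses of $I$. Falsifying these clauses means setting all their literals to zero. Thus $\vol(I)$ is zero if these requirements contradict each other or $\rho$, and otherwise it is $2^u$, where $u$ variables remain free. Taking types with respect to the first $j$ blocks, \eqref{eq:binom} shows that the moments of $\mu$ are
\begin{equation}\label{eq:vol}
M(\bm\alpha)=\sum_{\substack{I\subseteq B_1\cup\dots\cup B_j\\ \tau(I)=\bm\alpha}}\vol(I).
\end{equation}
By Lemma~\ref{lem:down}, the sums \eqref{eq:vol} for $\bm\alpha\in D(L)$ have at most $|L|^\gamma$ terms altogether. We evaluate them in $O^*(K^\gamma)$ time, and recover $\mu$ by Lemma~\ref{lem:moments} in $O^*(K^2)$ time. This completes the procedure.

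Next we show how to find more than $K$ profiles when $\textsc{List}$ overflows on the empty assignment. Suppose that it overflows on $\rho$. Then some variable is free, since a complete assignment has only one profile. Let $\rho_0$ and $\rho_1$ extend $\rho$ by the two values of this variable. If $\textsc{List}$ overflows on one of them, we continue with that one. Otherwise we obtain $\Pi(\rho)=\Pi(\rho_0)\cup\Pi(\rho_1)$, which has more than $K$ and at most $2K$ elements.

Thus $O(n)$ calls give either the complete list of profiles or more than $K$ of them. We do this for $K=1,2,4,\dots$, output the profiles not seen before, and stop when there is no overflow on the empty assignment. The $i$th profile is output no later than in the first round with $K\ge i$, and the first round with $K\ge k$ is the last. Summing the geometric series of time bounds proves the theorem.
\end{proof}

\begin{remark}\label{rem:bounded}
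It is announced in \cite{OpenAI} that, for each fixed dimension, the models of a CNF in $N$ variables can be counted deterministically in $O^*(2^{o(N)})$ time; see also \cite[Section~4.2]{Kundu}. Given this result, $GP_g$ can be solved with incremental exponent $2$ whenever both $g$ and the dimension $d$ are fixed.

Indeed, as $D(L)$ is a down-set, each $\bm\alpha\in D(L)$ has at most $\log_2|L|$ nonzero coordinates. Introduce a selector variable for each clause in the corresponding blocks. Require that exactly $\alpha_i$ clauses of each such block $B_i$ are selected, that all literals of a selected clause are false, and that the variables involved agree with $\rho$. This is a CNF of dimension at most $\max\{2,g\}$ in at most $g(d+1)\log_2|L|$ variables. By \eqref{eq:vol}, its number of models is $M(\bm\alpha)$ divided by a known power of two. Hence all moments on $D(L)$ can be computed in $O^*(|L|^{1+o(1)})$ time. Accordingly, the formulas of the next section have unbounded dimension.
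\end{remark}

\section{Lower bounds}
\label{sec:lb}

Choose integers $1\le t\le g$ and $h,P\ge1$. Let $E=[h]\times[g]$, and let $\cS$ be the family of subsets of $E$ with at most $t$ elements in each row $\{i\}\times[g]$. Writing $q=q(g,t)$, we have $|\cS|=q^h$. A \emph{term} is a partial map $T$ from the set $[P]$ of \emph{positions} to $\cS$. Let $\cT_0$ consist of all $Pq^h$ terms that are defined at exactly one position.

Given further nonempty sets of terms $\cT_1,\dots,\cT_r$, we define a monotone CNF $\Phi(\cT_1,\dots,\cT_r)$. It has a variable $z_{j,T}$ for each $0\le j\le r$ and $T\in\cT_j$, and its clauses are
\begin{align*}
C_{p,e}&=\bigvee\{z_{j,T}\mid p\in\dom T,\ e\notin T(p)\}&&(p\in[P],\ e\in E),\\
G_j&=\bigvee\{z_{j,T}\mid T\in\cT_j\}&&(j\in[r]).
\end{align*}
The variables of $\cT_0$ ensure that these clauses are nonempty and distinct. For each $p\in[P]$ and $i\in[h]$, the clauses $C_{p,(i,1)},\dots,C_{p,(i,g)}$ form a block. Each $G_j$ is a block by itself.

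Fix an assignment, and call $T\in\cT_j$ \emph{active} if $z_{j,T}=1$. Then $G_j$ is satisfied exactly when some term of $\cT_j$ is active. The set $F_p$ of those $e$ for which $C_{p,e}$ is falsified is
\begin{equation}\label{eq:Fp}
F_p=\bigcap\{T(p)\mid T\text{ is active},\ p\in\dom T\},
\end{equation}
where an empty intersection means $E$. The profile determines the values of the clauses $G_j$ and the sizes $|F_p|$. Since $F_p\in\cS\cup\{E\}$, we also have
\begin{equation}\label{eq:k}
k\le2^r\bigl((t+1)^h+1\bigr)^P.
\end{equation}

The members of $\cS$ have $th+1$ possible sizes, and only one member has size zero. Hence there is a $w\ge1$ such that
\begin{equation}\label{eq:W}
\cW=\{S\in\cS\mid |S|=w\}\qquad\text{satisfies}\qquad|\cW|\ge\frac{q^h}{th+1}.
\end{equation}
Except in Theorem~\ref{thm:w1}, we take $t$ with $q=(t+1)^\gamma$. A position can then hold about $(t+1)^{\gamma h}$ different members of $\cW$, although the profile distinguishes only about $(t+1)^h$ cases there.

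\subsection{Flashlight algorithms}
\label{sec:flash}

A \emph{flashlight query} prescribes the value $0$ for some clauses and the value $1$ for some others, and asks whether a signature agrees with these values. A \emph{flashlight algorithm} is given the partition of $[m]$ and learns about $\Phi$ only through such queries. Its other computation is unrestricted. The algorithm of \cite[Theorem~1]{BBC} is of this kind, and it makes $O(m)$ queries per signature.

\begin{theorem}\label{thm:flash}
The profiles of a monotone CNF can be generated with $O(mk^\gamma)$ flashlight queries. Conversely, every flashlight algorithm for $GP_g$ on monotone CNFs makes
\begin{enumerate}[(a)]
\item $\Omega(k^\gamma/m)$ queries on an infinite family of monotone CNFs, and
\item for each $\varepsilon>0$, $\Omega(k^{\gamma-\varepsilon})$ queries on an infinite family of monotone CNFs with $\|\Phi\|=O(m)$.
\end{enumerate}
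In both families $k=2^{\Omega(m)}$. The lower bounds also hold for the expected number of queries of a randomized algorithm with error probability at most $1/3$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:mon} there are at most $k^\gamma$ signatures, which gives the upper bound.

For the lower bounds take $r=1$. Let $\cT_1$ consist of the terms that are defined at exactly one position and whose value there has fewer than $w$ elements. Put $\Phi_0=\Phi(\cT_1)$. Each $W\in\cW^P$ is a term defined at every position, and we put $\Phi_W=\Phi(\cT_1\cup\{W\})$. All these formulas have the same clause indices and the same blocks.

Let $\sigma_W$ be the signature of $\Phi_W$ obtained by activating only $W$. In it, $G_1$ is satisfied and $F_p=W(p)$ for all $p$. On the other hand, if an assignment of $\Phi_0$ satisfies $G_1$, then $|F_p|<w$ for some $p$. Hence $\Phi_W$ has a profile that $\Phi_0$ does not have.

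We use the following observation.
\begin{quote}
$(*)$ If $S_1,\dots,S_P\in\cS$ and $|S_{p_0}|<w$ for some $p_0$, then $\Phi_0$ has a signature in which $G_1$ is satisfied and $F_p=S_p$ for all $p$.
\end{quote}
To see this, activate the terms $p\mapsto S_p$ of $\cT_0$ and the term $p_0\mapsto S_{p_0}$ of $\cT_1$.

The assignments of $\Phi_W$ with $z_{1,W}=0$ give exactly the signatures of $\Phi_0$. Those with $z_{1,W}=1$ satisfy $G_1$ and have $F_p\subseteq W(p)$ for all $p$. By $(*)$, the only signature of $\Phi_W$ that is not a signature of $\Phi_0$ is therefore $\sigma_W$.

Suppose that a query has different answers for $\Phi_0$ and $\Phi_W$. Then it agrees with $\sigma_W$ and with no signature of $\Phi_0$. For $e\in W(p)$, changing the value of $C_{p,e}$ in $\sigma_W$ to $1$ produces a signature of $\Phi_0$, again by $(*)$. So the query must prescribe $0$ for $C_{p,e}$. It follows that the clauses for which it prescribes $0$ are exactly those falsified in $\sigma_W$. In particular, one query distinguishes $\Phi_0$ from $\Phi_W$ for at most one $W$.

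The algorithm returns the set of profiles of $\Phi_0$ with probability at least $2/3$ on $\Phi_0$, and with probability at most $1/3$ on $\Phi_W$. With the same random choices, the two runs coincide until a distinguishing query is made. Thus, for each $W$, the run on $\Phi_0$ makes such a query with probability at least $1/3$. Summing over $W$, the expected number of queries on $\Phi_0$ is at least
\[
\frac{|\cW|^P}{3}\ \ge\ \frac13\left(\frac{(t+1)^{\gamma h}}{th+1}\right)^{P}.
\]
For $\Phi_0$ we have $m=Phg+1$ and
\[
(t+1)^{hP}\le k\le2\bigl((t+1)^h+1\bigr)^P.
\]
Here the first inequality comes from activating terms of $\cT_0$, and the second is \eqref{eq:k}. In particular, $k=2^{\Omega(m)}$.

For (a), take $P=1$ and let $h$ grow. Then $k\le3(t+1)^h$ and $th+1\le m$, which gives the bound. For (b), we may assume $\varepsilon<\gamma$. Fix $h$ so large that
\[
\frac{(t+1)^{\gamma h}}{th+1}\ge\bigl((t+1)^h+1\bigr)^{\gamma-\varepsilon},
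\]
and let $P$ grow. The number of queries is then $\Omega(k^{\gamma-\varepsilon})$. There are at most $2Pq^h$ variables, each occurring in at most $hg+1$ clauses, so $\|\Phi_0\|=O(m)$.
\end{proof}

\subsection{Unrestricted algorithms}
\label{sec:time}

An algorithm that reads the formula can of course see the term $W$ used above. We now replace this hidden term by the solution of a constraint problem.

\begin{lemma}\label{lem:red}
Let $\cW\subseteq\cS$ be any nonempty family of sets of a common size $w$, and suppose that the terms of $\cT_1,\dots,\cT_r$ take their values in $\cW$. The following are equivalent.
\begin{enumerate}[(i)]
\item Some $X\in\cW^P$ extends a term of each of $\cT_1,\dots,\cT_r$.
\item $\Phi(\cT_1,\dots,\cT_r)$ has a profile in which every $G_j$ is satisfied and $|F_p|\ge w$ for every $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $X$, activate in each of $\cT_1,\dots,\cT_r$ one term extended by $X$, and nothing else. By \eqref{eq:Fp}, each $F_p$ is $X(p)$ or $E$, so (ii) holds.

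Conversely, take an assignment with a profile as in (ii), and choose an active term $T_j\in\cT_j$ for each $j\in[r]$. If $p\in\dom T_j$, then $F_p\subseteq T_j(p)$ and $|F_p|\ge w=|T_j(p)|$, so $T_j(p)=F_p$. The chosen terms thus agree wherever their domains overlap, and they have a common extension in $\cW^P$.
\end{proof}

An \emph{$R$-clique} of an $s$-uniform hypergraph is a set of $R$ vertices all of whose $s$-subsets are edges.

\begin{theorem}\label{thm:time}
Suppose that $GP_g$ can be solved for monotone CNFs in total time $O(k^c\|\Phi\|^b)$, where $b\ge1$ and $c\ge0$. Then the following hold.
\begin{enumerate}[(a)]
\item For all fixed $R\ge s\ge2$, the existence of an $R$-clique in an $s$-uniform hypergraph on $N$ vertices can be decided in time $O(N^{cR/\gamma+bs+1})$.
\item For each fixed $0<\varepsilon<1$, the satisfiability of a CNF with $N$ variables and at most $N^{2-\varepsilon}$ clauses of arbitrary size can be decided in time $2^{cN/\gamma+o(N)}$.
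\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we build a formula $\Phi(\cT_1,\dots,\cT_r)$, generate its profiles, and test each of them for condition (ii) of Lemma~\ref{lem:red}.

(a) We may assume that the hypergraph has an edge. Let $h$ be the least integer with $q^h\ge N(th+1)$ and $h\ge 1$. Then $h=O(\log N)$ and $q^h=O(N\log N)$. By \eqref{eq:W}, the vertices can be identified with distinct members of $\cW$.

Put $P=R$ and $r=\binom Rs$. For each $s$-subset $A$ of $[R]$, take one set of terms, consisting of all bijections from $A$ onto an edge. Condition (i) of Lemma~\ref{lem:red} then says that $X(1),\dots,X(R)$ are distinct vertices forming a clique. The formula has size $O(N^s\log^2N)$, and it can be built within the same bound up to logarithmic factors. Since $(t+1)^h=q^{h/\gamma}$, inequality \eqref{eq:k} gives $k=O((N\log N)^{R/\gamma})$. The claimed time bound follows.

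(b) Put $\beta=\lceil\log_2N\rceil$, and split the variables into $P=\lceil N/\beta\rceil$ groups of size $\beta$, adding unused variables if necessary. As in (a), choose $h$ with $|\cW|\ge2^\beta$ and $q^h=O(\beta2^\beta)$. Identify the assignments of each group with distinct members of $\cW$.

Split the clauses into $r\le N^{1-\varepsilon/2}+1$ batches of at most $u=\lceil N^{1-\varepsilon/2}\rceil$ clauses. To form a term of $\cT_j$, choose for each clause of the $j$th batch a group, together with an assignment of that group that makes a literal of the clause true. Keep the result if no group has received two different assignments. If some $\cT_j$ is empty, then the given CNF is unsatisfiable. Otherwise it is satisfiable exactly when condition (i) holds.

Each batch has at most $(P2^\beta)^u=2^{o(N)}$ choices, so the formula is built in time $2^{o(N)}$. By \eqref{eq:k},
\[
\log_2k\le r+P\left(\frac{\beta}{\gamma}+O(\log\beta)\right)=\frac N\gamma+o(N).\qedhere
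\]
\end{proof}

The hyperclique hypothesis of Lincoln et al.\ \cite{LVW} asserts that detecting $R$-cliques in $s$-uniform hypergraphs takes $N^{R-o(1)}$ time for all $R>s\ge3$. We need only the following consequence of it, which allows a saving in the exponent for each $s$, provided that the savings are not bounded away from zero.

\begin{quote}
\emph{Weak hyperclique hypothesis.} There is no $\theta<1$ such that, for every $s$ and all sufficiently large $R$, the $R$-clique problem in $s$-uniform hypergraphs on $N$ vertices can be solved in $O(N^{\theta R})$ time.
\end{quote}

\begin{corollary}\label{cor:opt}
Under the weak hyperclique hypothesis, $GP_g$ cannot be solved in total time $O^*(k^c)$ for any $c<\gamma$, even for monotone CNFs. In particular, under this hypothesis, polynomial delay is impossible for $g\ge2$, the exponent in Corollary~\ref{cor:mon} is optimal for every $g$, and the exponent in Theorem~\ref{thm:arb} is optimal for $g\ge3$.
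\end{corollary}
\begin{proof}
Given such an algorithm, choose $\theta$ with $c/\gamma<\theta<1$. For each $s$, we have $cR/\gamma+bs+1\le\theta R$ once $R$ is large. Thus Theorem~\ref{thm:time}(a) contradicts the hypothesis. The other claims follow from $\gamma_g\ge\log_2(g+1)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:time}(b), the same conclusions hold if, for some $0<\varepsilon<1$, satisfiability with $N^{2-\varepsilon}$ clauses has no $O(2^{\theta N})$ algorithm with $\theta<1$.

Ordinary graphs already give evidence against polynomial delay. For $g=2$, $c=1$ and $s=2$, Theorem~\ref{thm:time}(a) gives a clique algorithm with exponent $R/\log_23+O(1)$, and $1/\log_23<0.631$. The algorithm of Ne\v{s}et\v{r}il and Poljak \cite{NP} would have exponent about $2R/3$ even if matrices could be multiplied in quadratic time. Moreover, suppose only that for some $\delta>0$ and infinitely many $R$, the $R$-clique problem in graphs has no $O(N^{\delta R})$ algorithm. Then Theorem~\ref{thm:time}(a) forces $c\ge\delta\gamma$, so the best exponent for $GP_g$ is $\Theta(g/\log g)$.
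\end{remark}

Our last bound makes no assumption about particular exponents. Here $g$ is part of the input.

\begin{theorem}\label{thm:w1}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm generates the profiles of monotone CNFs in total time $f(g)(k+\|\Phi\|)^c$, where $f$ is computable and $c$ is an absolute constant.
\end{theorem}
\begin{proof}
We reduce from the clique problem parameterized by the clique size $R$, which is W[1]-complete \cite{DF}. Let the graph have $N\ge R\ge2$ vertices and at least one edge. Take
\[
g=2^R,\qquad t=1,\qquad h=\lceil(\log_2N)/R\rceil,
\]
and let $\cW$ consist of the sets with exactly one element in each row. Then $|\cW|=g^h\ge N$, so we can build the formula from the proof of Theorem~\ref{thm:time}(a) with $s=2$.

As $|\cS|=(g+1)^h\le g^{2h}\le(gN)^2$, the construction takes $2^{O(R)}N^{O(1)}$ time. By \eqref{eq:k},
\[
k\le2^{\binom R2}\bigl(2N^{1/R}+1\bigr)^R\le2^{\binom R2}3^RN.
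\]
Together with Lemma~\ref{lem:red}, the assumed algorithm would decide the clique problem in $f'(R)N^{O(1)}$ time for a computable function $f'$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

When signatures are summed over blocks of bounded size, incremental polynomial generation remains possible for all CNFs. For monotone CNFs the best exponent is $\gamma_g$. This holds unconditionally for the number of flashlight queries, and under the weak hyperclique hypothesis for the running time. Under the same hypothesis, $\gamma_g$ is also the best exponent for arbitrary CNFs when $g\ge3$. In these two senses, the polynomial delay theorem of \cite{BBC} does not extend to blocks of two clauses.

For arbitrary CNFs and $g=2$, a gap remains between the conditional lower bound $\log_23$ and the upper bound $2$. The moments can be computed in $O^*(k^{\log_23})$ time, so the loss comes entirely from the recovery step in Lemma~\ref{lem:moments}. Can this step be avoided?

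A second question concerns formulas of bounded dimension, to which our lower bounds do not apply. Given subexponential model counting, Remark~\ref{rem:bounded} yields exponent $2$ for every fixed $g$. We do not know whether polynomial delay is possible there, even for monotone CNFs whose clauses are counted in pairs.

\begin{thebibliography}{99}

\bibitem{BBC}
K.~B\'erczi, E.~Boros, O.~\v{C}epek, K.~Elbassioni, P.~Ku\v{c}era, and K.~Makino.
Generating clause sequences of a CNF formula.
\emph{Theoretical Computer Science}, 856:68--74, 2021. Statements are numbered as in arXiv:2002.06727.

\bibitem{CS}
F.~Capelli and Y.~Strozecki.
Incremental delay enumeration: Space and time.
\emph{Discrete Applied Mathematics}, 268:179--190, 2019.

\bibitem{CM}
L.~Cerlienco and M.~Mureddu.
From algebraic sets to monomial linear bases by means of combinatorial algorithms.
\emph{Discrete Mathematics}, 139:73--87, 1995.

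\bibitem{CH}
D.~Chakrabarty and Z.~Huang.
Testing coverage functions.
In \emph{Proc.\ ICALP}, 2012. arXiv:1205.1587.

\bibitem{Claude}
Claude (Anthropic).
A $2^{o(n)}$ time algorithm for 3-SAT.
Preprint, October 2026.

\bibitem{CDOV}
N.~Creignou, O.~Defrain, F.~Olive, and S.~Vilmin.
On the enumeration of signatures of XOR-CNF's.
In \emph{Proc.\ WADS}, LIPIcs 349, pages 19:1--19:14, 2025.

\bibitem{Cygan}
M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh, and M.~Wahlstr\"om.
On problems as hard as CNF-SAT.
\emph{ACM Transactions on Algorithms}, 12(3), article 41, 2016.

\bibitem{DJM}
O.~Defrain, C.~Jazeron, and K.~Makino.
A note on the intractability of enumerating the maximal satisfiable subformulas of a Horn expression.
arXiv:2611.14471, 2026.

\bibitem{DF}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
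\emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{FRR}
B.~Felszeghy, B.~R\'ath, and L.~R\'onyai.
The lex game and some applications.
\emph{Journal of Symbolic Computation}, 41:663--681, 2006.

\bibitem{Iwama}
K.~Iwama.
CNF-satisfiability test by counting and polynomial average time.
\emph{SIAM Journal on Computing}, 18:385--391, 1989.

\bibitem{Kundu}
M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi.
After ETH: Foundations of subexponential parameterized algorithms.
arXiv:2612.03668, 2026.

\bibitem{LVW}
A.~Lincoln, V.~Vassilevska~Williams, and R.~Williams.
Tight hardness for shortest cycles and paths in sparse graphs.
In \emph{Proc.\ SODA}, pages 1236--1252, 2018.

\bibitem{Mary}
A.~Mary.
Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem.
arXiv:2610.28012, 2026.

\bibitem{NP}
J.~Ne\v{s}et\v{r}il and S.~Poljak.
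On the complexity of the subgraph problem.
\emph{Commentationes Mathematicae Universitatis Carolinae}, 26:415--419, 1985.

\bibitem{OpenAI}
OpenAI.
The Exponential Time Hypothesis is false.
Preprint, \url{https://github.com/openai/math}, October 2026.

\end{thebibliography}

\end{document}
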